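# A Balance Argument for Approximating the Multicommodity Flow Bound on Graph Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellmann, Sensen, and Timajev showed that the VarMC-bound on the bisection width of a graph with $n$ nodes and $m$ edges can be approximated with relative error $\epsilon$ in time $O^*(m(m+n\log n)/\epsilon^2)$, where $O^*$ hides logarithmic factors. We give a short, self-contained proof for arbitrary nonnegative edge weights, in which the hidden factor is $\log n$. The algorithm is a rescaled form of Fleischer's. The analysis follows the cost of one fixed optimal flow as the edge lengths change, and compares its gains with its losses. This linear balance replaces the dual program, the invariant that augmentations are nearly cheapest, and the exponential growth estimate of the usual proof.

## 1 Introduction

The graph bisection problem asks for a split of the nodes of a graph into two equal halves that cuts edges of least total weight. This weight is the bisection width. Computing it is NP-hard, and exact algorithms depend on lower bounds that can be evaluated quickly.

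In [14], N. Sensen derived such a bound, the *VarMC-bound*, from a maximum multicommodity flow problem in which every commodity has one source and many sinks. In [13], M. Sellmann, N. Sensen, and L. Timajev gave a fully polynomial time approximation scheme (FPTAS) for it, with proofs in [12]. Their scheme belongs to the family of augmenting algorithms started by N. Young [15]. It uses the step size of N. Garg and J. Könemann [7], and it follows L. Fleischer [5] in cycling through the commodities and in its analysis. The standard analyses of this family [2, 5, 7, 16] show that each augmentation is nearly cheapest, deduce that a sum of edge weights grows at most exponentially in the routed value, and then take logarithms.

We prove the theorem of [13] without these steps. Our algorithm routes any commodity whose cost is below its profit, and discounts all edge lengths when no such commodity is left. Consider what a fixed optimal flow would cost under the current lengths. Each discount lowers this cost by at least about $\epsilon$ times the optimum. Each augmentation raises it by at most $\epsilon$ times the profit gained. The cost ends no lower than it started, so the algorithm gains nearly the optimum once per discount. This argument is our contribution. The algorithmic ingredients and the congestion bound come from [5, 7, 13].

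Section 2 recalls the VarMC-bound. Section 3 contains the algorithm and the complete proof. In Section 4, we compare the proof with earlier ones and credit related ideas.

## 2 Bounds on Graph Bisection

Let $G=(V,E)$ be an undirected graph with $n$ nodes, $n$ even, and $m$ edges. We read the edge weights $u_e\ge 0$ as capacities. Suppose that each node $k$ sends $\lambda^k$ units to every other node, and that all this traffic fits into the capacities at once. A bisection separates every node from $n/2$ others, so its weight is at least
$$\frac n2\sum_k\lambda^k .$$
Equal volumes $\lambda^k$ give the fractional form of the classical clique embedding bound [9]. The VarMC-bound [14] is the maximum of this expression over all feasible choices of volumes.

## 3 Approximation of the VarMC-bound

### 3.1 The LP-formulation

We treat the general linear program of [13], in which $n$ may have either parity. Commodity $k\in\{1,\dots,K\}$ has a source $s^k$, a profit $p^k$, and demands $d^k_i\ge0$ for $i\ne s^k$, not all zero. Its *sinks* are the nodes with positive demand. The program is

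$$
\begin{array}{lll}
\text{Maximize} & \sum_k p^k\lambda^k & \\[2pt]
\text{subject to} & \sum_{j:\{i,j\}\in E}(x^k_{ji}-x^k_{ij})=\lambda^k d^k_i & \forall\, k,\ i\neq s^k\\[2pt]
& \sum_k (x^k_{ij}+x^k_{ji})\le u_e & \forall\, e=\{i,j\}\in E\\[2pt]
& \lambda,x\ge0 .
\end{array}
\tag{P}
$$

Denote its optimal value by $\mathrm{OPT}$. The VarMC-bound is the case with one commodity per node, $d^k_i=1$, and $p^k=n/2$.

We first normalize the instance. As in [13], we discard commodities with $p^k\le0$ and divide the other demands by $p^k$, after which all profits are 1. We also delete edges of capacity zero. A commodity whose source and sinks do not lie in one component must have $\lambda^k=0$, and different components can be solved separately. In particular, the VarMC-bound is 0 if the remaining graph is disconnected. We may therefore assume that the instance is *normalized*: $K\ge1$, all $p^k=1$, all $u_e>0$, and $G$ is connected, so that $n\le m+1$.

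Let $S$ be the number of positive demands and $\rho$ the smallest of them, and set
$$D=\max_k\sum_{i\ne s^k}d^k_i,\qquad \kappa=nD/\rho .$$
For the VarMC-bound, $S=\kappa=n(n-1)$.

### 3.2 The FPTAS

Given positive edge lengths $l$, the cost of one unit of commodity $k$ is
$$\mathrm{cost}_k(l)=\sum_{i\ne s^k}d^k_i\,\mathrm{dist}_l(s^k,i).$$
Route this unit along a shortest path tree rooted at $s^k$, and let $c_e$ be the resulting load of edge $e$. Thus $c_e$ is the total demand below $e$ if $e$ is a tree edge, and 0 otherwise. Consequently,
$$\sum_e c_e\,l_e=\mathrm{cost}_k(l),\qquad\text{and}\qquad c_e\ge\rho\ \text{ whenever }c_e>0. \tag{1}$$

For $0<\epsilon\le1$, the algorithm in Figure 1 uses the parameters
$$q=1+\epsilon,\qquad B=1+\lceil\log_q\kappa\rceil,\qquad R=\lceil B/\epsilon\rceil .$$

```
1: x ← 0,  λ ← 0,  l_e ← 1/(nD) for all e
2: for r = 0, …, R do
3:    if r > 0 then l ← l/q
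4:    for k = 1, …, K do
5:       while cost_k(l) < 1 do
6:          c ← loads of one unit of k on a shortest path tree
7:          φ ← min { u_e/c_e : c_e > 0 }
8:          add φ units along this tree to x^k,  λ^k ← λ^k + φ
9:          l_e ← l_e (1 + ε φ c_e/u_e) for all tree edges e
10: return (x, λ)/(R + B)
```

**Fig. 1.** The FPTAS.

We call an iteration of the outer loop a *round*, the division in Line 3 a *discount*, and Lines 6–9 an *augmentation*. There are exactly $R$ discounts. The pair $(x,\lambda)$ always satisfies the equations of (P), but it may exceed the capacities until it is scaled in Line 10. The *congestion* $C_e$ of an edge is the total flow sent through it so far, in both directions, divided by $u_e$.

Running times count arithmetic operations and comparisons. In this model, a shortest path tree can be found in time $O(T_{SP})$, where $T_{SP}=m+n\log n$ [6]. The first part of the following theorem is Theorem 1 of [13], with the logarithmic factor made explicit.

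**Theorem 1.** *Let $0<\epsilon\le1$.*

*a) For arbitrary nonnegative edge weights, a feasible flow whose value is at least $1-\epsilon$ times the VarMC-bound can be computed deterministically in time $O(m\,T_{SP}\,\epsilon^{-2}\log n)$.*

*b) For every normalized instance of (P), a feasible solution of value at least $(1-\epsilon)\mathrm{OPT}$, given as a list of flows along trees, can be computed deterministically in time $O((m\,T_{SP}+S)\,\epsilon^{-2}\log\kappa)$.*

The proof rests on two lemmas. The first is the usual congestion argument.

**Lemma 1.** *At all times, $C_e\le R+B$ for every edge $e$. Hence there are at most $m(R+B)$ augmentations.*

*Proof.* Initially $l_e=1/(nD)\le 1/\rho$. An augmentation increases $l_e$ only if $c_e>0$. In that case, (1) and Line 5 give $\rho\,l_e\le\mathrm{cost}_k(l)<1$ beforehand, and $l_e$ grows by a factor of at most $q$. So $l_e\le q/\rho$ throughout.

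An augmentation that raises $C_e$ by $h=\phi c_e/u_e\in[0,1]$ multiplies $l_e$ by $1+\epsilon h$. This is at least $q^h$, by convexity of $h\mapsto q^h$. Taking the discounts into account, we get
$$\frac{q^{\,C_e-R}}{nD}\le l_e\le\frac q\rho .$$
Thus $q^{\,C_e-R}\le q\kappa\le q^B$. Finally, by the choice of $\phi$, every augmentation raises the congestion of some edge by 1. ∎

**Lemma 2.** *Before the scaling in Line 10, the value $\Lambda=\sum_k\lambda^k$ is at least $R\cdot\mathrm{OPT}/q$.*

*Proof.* Fix an optimal solution, with volumes $\lambda^k_*$. A single-source flow decomposes into flows on simple paths from the source to the sinks and flows on cycles [1, Theorem 3.5]. Decompose each commodity in this way and drop the cycles. The paths of commodity $k$ that end in $i$ then carry $\lambda^k_*d^k_i$ in total. Let $f_e\le u_e$ be the flow of all paths through $e$, and consider
$$\Psi=\sum_e f_e\,l_e ,$$
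where $l$ is the current length function of the algorithm. Equivalently, $\Psi$ is the sum of flow times length over all these paths.

At the start, every simple path has length at most $1/D$. Hence
$$\Psi\le\frac1D\sum_k\lambda^k_*\sum_{i\ne s^k} d^k_i\le\mathrm{OPT}. \tag{2}$$
At the end of a round, every commodity has left Line 5 with cost at least 1, and no length has decreased since. Hence
$$\Psi\ge\sum_k\lambda^k_*\,\mathrm{cost}_k(l)\ge\mathrm{OPT}. \tag{3}$$

An augmentation adds $\phi$ to the value. By (1) and Line 5, it raises $\Psi$ by
$$\epsilon\phi\sum_e\frac{f_e}{u_e}\,c_e\,l_e\le\epsilon\phi\,\mathrm{cost}_k(l)\le\epsilon\phi .$$
A discount directly follows the end of a round. By (3), it lowers $\Psi$ by $\epsilon\Psi/q\ge\epsilon\,\mathrm{OPT}/q$.

By (2) and (3), $\Psi$ ends at least as high as it started, so its gains cover its losses:
$$\epsilon\Lambda\ \ge\ R\cdot\epsilon\,\mathrm{OPT}/q .\qquad ∎$$

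*Proof of Theorem 1, approximation guarantee.* The output is feasible by Lemma 1. Since $B\le\epsilon R$, Lemma 2 shows that its value is
$$\frac{\Lambda}{R+B}\ge\frac{R\cdot\mathrm{OPT}/q}{qR}=\frac{\mathrm{OPT}}{(1+\epsilon)^2}\ge(1-2\epsilon)\,\mathrm{OPT}.$$
Running the algorithm with $\epsilon/2$ in place of $\epsilon$ gives the stated guarantee. ∎

### 3.3 Implementation Details

*Proof of Theorem 1, running time.* As in [5, 13], we number the commodities so that those with a common source are consecutive. A shortest path tree is then needed once per source in each round, and once after each augmentation. By Lemma 1, the number of trees computed is at most
$$n(R+1)+m(R+B)=O(mR).$$

A successful test in Line 5 and the subsequent augmentation take time $O(n)$: we sum the loads $c_e$ from the leaves upwards, update the lengths, and record the tree flow. Each commodity fails the test once per round, at a cost proportional to its number of sinks. So the failed tests take time $O(S)$ per round. A discount takes time $O(m)$.

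The total is $O((mT_{SP}+S)R)$. Since $\kappa\ge2$ and $\ln q\ge\epsilon/2$, we have $R=O(\epsilon^{-2}\log\kappa)$, which proves b).

For the VarMC-bound, $\kappa=S=n(n-1)\le nm$, and a) follows. In this case the tree flows can also be added up to the $2nm$ values $x^k_{ij}$ within the same time bound. ∎

## 4 Comparison with Earlier Proofs

Dividing all lengths by $q$ has the same effect as multiplying the threshold in Line 5 by $q$. So Figure 1 is Fleischer's scheme [5] with the tree augmentations of [13], apart from its initial threshold and number of rounds. We omit the cancellation of opposite flows used in [13], which the theorem does not require. The dependence on the demands is the same as there: the scaling factor $\sigma$ of [13] equals $\epsilon^{-1}\log_q(qLD/\rho)$, where $L<n$ is the largest number of edges on a simple path from a source to one of its sinks.

The simplification lies in Lemma 2. In our notation, the analysis of [5, 7], which [13] follows, starts from lengths $\delta$, uses no discounts, and takes four steps in place of that lemma.

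1. It shows that every tree used costs at most $q\alpha$, where $\alpha=\min_k\mathrm{cost}_k(l)$.
2. It applies weak duality to the shifted lengths $l-\delta$. Writing $\alpha_j$ for the value of $\alpha$ after $j$ augmentations, this gives
$$\alpha_j\le\delta nD+\frac{\epsilon q}{\mathrm{OPT}}\sum_{i\le j}\phi_i\,\alpha_{i-1}.$$
3. It solves this recurrence to obtain $\alpha\le\delta nD\exp(\epsilon q\Lambda/\mathrm{OPT})$.
4. It takes logarithms, chooses $\delta$ as a power with exponent $-1/\epsilon$, and estimates the resulting quotient.

The analyses in [2, 16] start with equal weights on the capacity constraints. This avoids the shift and, for general demands, gives a factor $\log m$ in place of $\log\kappa$. For the VarMC-bound the two factors are of the same order. These analyses still compare each step with the current total weight and bound the growth of that total exponentially, and a cyclic implementation needs a further argument to count its phases. The recent cyclic scheme of V. Kolmogorov [8], which calls a minimum cost flow routine, also rests on an exponential estimate of the total weight.

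Lemma 2 needs none of the four steps. Because lengths are weighted with $f_e$ rather than $u_e$, the initial value (2) is small whatever the capacities are. Because the threshold stays at 1, gains and losses can simply be added up.

Several of the ideas involved have appeared elsewhere. B. Awerbuch, Y. Azar, and S. Plotkin [3] accept an online request when its exponential cost is below its profit, and charge the growth of the lengths to that profit. They obtain a logarithmic competitive ratio. S. Bhattacharya, P. Kiss, and T. Saranurak [4] combine a fixed threshold with repeated scaling of the weights. Their algorithm works with a guess of the optimum, and its analysis invokes the regret bound for multiplicative weights. A. Mądry [10] observed that the augmenting paths need to compete only with the paths of one fixed optimal flow. Summing the gains and losses of a potential over time is also the pattern of drift arguments for queues, see M. Neely [11]. We are not aware of an earlier analysis of this FPTAS by the balance in Lemma 2.

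## 5 Conclusions

We proved that the VarMC-bound can be approximated with relative error $\epsilon$ in $O(mT_{SP}\,\epsilon^{-2}\log n)$ arithmetic operations, for arbitrary nonnegative edge weights. The proof consists of two estimates: after $R$ discounts, the congestion is at most $R+B$, and the value is at least $R\cdot\mathrm{OPT}/(1+\epsilon)$. The only outside results it uses are flow decomposition and the running time of a shortest path computation.
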